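# Exploring What Survives Length Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Zhong and Deng showed that attention with a Relative Positional Encoding (RPE) $r$ is close to window attention whenever $\sum_s e^{r_s}$ converges. They concluded that such models extrapolate, and measured their reach by a Theoretical Receptive Field (TRF). We determine limits of both ideas for one softmax layer with unbounded context. Our impossibility results hold for all weights and in exact arithmetic.

First, on i.i.d. tokens, a $d$-dimensional head with ALiBi or a convergent power-law bias carries at most $(d+1)|r_t|$ nats about the previous $t$ tokens. For vocabularies exponential in $d$, this gives an exact decoding threshold for ALiBi. Second, for their Type 1 RPE and every large training length, there is a Markov source on which a high-precision one-layer model has perplexity near $1$, while every one-layer model is near chance or worse on long inputs. Third, a nonincreasing convergent RPE can retain its entire context with a TRF above any prescribed $o(1/\epsilon)$ rate, but never with the $\Theta(1/\epsilon)$ TRF of Type 1. The ALiBi bound also extends to linear attention of any depth.

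## 1 Introduction

Transformers are often used on sequences longer than those seen in training. A common way to support this is to add a distance-dependent bias to the attention logits, as in ALiBi (Press et al. 2022) and Kerple (Chi et al. 2022). Qin, Zhong and Deng (2024) unified such designs. If the exponentiated bias is summable and the queries, keys and values are bounded, then distant tokens move the attention output very little. They take this as a guarantee of extrapolation, define the TRF from the tail of the series, and propose two new biases, Type 1 and Type 2.

Later analyses also measure the size of the tail. Lian (2026) shows that, for bounded scores, summability is equivalent to a fixed window keeping a positive share of attention, and cautions that this does not guarantee lower loss. Xiang (2026) bounds the influence of a prompt in deep models, with constants exponential in the logit bound.

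Known lower bounds for one layer typically restrict the precision (Peng et al. 2024) or the size of the output network (Kozachinskiy et al. 2025). Some restriction is natural at bounded length, where generic transformers are injective (Nikolaou et al. 2025).

We show that extrapolation creates a bottleneck without either restriction. On random text, the tail of a convergent series acts as noise, and this noise can erase the nearby tokens. Rescaling the values does not help, because signal and noise pass through the same weights. This gives three results for one softmax layer.

- **An information budget.** For ALiBi and power laws on i.i.d. text, the bias itself bounds what the layer conveys (Theorem 3.2). Constructions in high dimension show that steeper biases, which have smaller TRFs, let more tokens be read (Theorem 3.3).
- **Failure of every accurate model.** For Type 1 and Type 2, no one-layer model does appreciably better than chance on long samples of certain Markov sources (Theorem 3.4). For Type 1, a high-precision model fits such a source almost perfectly at the training length (Theorem 3.5).
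- **A sharp limit on lossless RPEs.** Among nonincreasing biases, the TRF of Type 1 is exactly where retaining the whole context becomes impossible (Theorem 3.6).

The random series involved generalize Bernoulli convolutions (Jessen and Wintner 1935), and we borrow several ideas. For one geometric series with independent terms, our information inequality follows from the dimension formula of Feng and Hu (2009). Our proof also covers power laws and stacked layers. Our decoder is successive cancellation, and ALiBi turns out to be the exponential power allocation of sparse superposition codes (Joseph and Barron 2014). Proving smoothness one scale at a time is in the spirit of Varjú (2019). The greedy step in Theorem 3.6 is due to Kakeya (1914).

## 2 Preliminary

Logarithms are natural. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The vocabulary $\mathcal V$ is finite, with $|\mathcal V|\ge2$.

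### Softmax attention

Tokens are indexed by distance, so $x_0$ is the current token and $x_1$ the previous one. A context of $n$ tokens is $x_0,\dots,x_{n-1}$, together with a start symbol $x_n$. For an RPE with $r_0=0$, put $b_s=e^{r_s}$. A head computes

$$
\mathbf o_n=\frac{\sum_{s=0}^{n}b_sa_s\,\mathbf v(x_s)}{\sum_{s=0}^{n}b_sa_s},
\qquad a_s=\exp\!\big(\mathbf q(x_0)^\top\mathbf k(x_s)/\sqrt d\big),
\tag{1}
$$

where $\mathbf q,\mathbf k,\mathbf v$ are arbitrary maps from symbols to $\mathbb R^d$. With several heads, $\mathbf o_n$ denotes their concatenation.

A *one-layer model* has next-token logits $\Phi(x_0,\mathbf o_n)$, where the *readout* $\Phi$ is any continuous function. This includes residual connections, normalization with a positive stabilizer, and feed-forward networks of any size.

### Relative positional encoding

An RPE is *convergent* if $B=\sum_sb_s<\infty$. Its TRF is

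$$
n_{\rm the}(\epsilon)=\inf\Big\{j:\sum_{s\ge j}b_s<B\epsilon\Big\}.
$$

ALiBi has $r_s=-\lambda s$ with slope $\lambda>0$. A *power law* has $r_s=-\alpha\ln(s+1)$ with $\alpha>1$. Type 1 is the case $\alpha=2$, and Type 2 has $r_s=-\ln^2(s+1)$.

### Definition of length extrapolation

On a stationary source, let $\ln\mathrm{ppl}_n$ be the expected log-loss averaged over contexts of $0,\dots,n-1$ tokens.

**Definition 2.1** (after Qin et al.). A model with training length $m$ *extrapolates* with tolerance $\delta$ if $|\mathrm{ppl}_n-\mathrm{ppl}_m|/\mathrm{ppl}_m<\delta$ for all $n\ge m$.

For a convergent RPE, $\mathbf o_n$ tends uniformly to the output $\mathbf o$ obtained by summing (1) over an infinite context. Since $\Phi$ is continuous, $\mathrm{ppl}_n$ has a limit, and

$$
\ln\mathrm{ppl}_\infty\ \ge\ H(x_{\rm next}\mid x_0,\mathbf o).
\tag{2}
$$

Bounds on the information in $\mathbf o$ therefore constrain each fixed model at all sufficiently large lengths.

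## 3 Exploring the Limits of Convergence

### The question

Qin et al. prove that full attention is close in norm to window attention. The natural strengthening is that whatever can be read from the window's output can also be read from the full output. We examine when this is true.

### The information budget

Our tool applies whenever a random sum contains a shrunken copy of itself.

**Lemma 3.1.** Let $X$ take finitely many values. Let $(Y,S)$ and $(Y',S')$ be identically distributed pairs of random vectors, with $S$ bounded. Suppose that $(X,Y)$ and $(X,Y')$ determine each other, and that

$$S=AS'+W.$$

Here $A$ is diagonal with entries in $(0,1]$, and $W$ is independent of $S'$ given $(X,Y')$. Then

$$
I(X;S\mid Y)\le I(X;S'\mid Y')-\ln\det A .
$$

*Proof.* Let $Z$ be an independent standard Gaussian vector and $\varepsilon>0$. All differential entropies below are finite. The vector $Z$ has the law of $AZ+(\mathrm{Id}-A^2)^{1/2}Z'$, with $Z'$ an independent copy. Removing a conditionally independent summand cannot increase differential entropy. Hence

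$$
\begin{aligned}
h(S+\varepsilon Z\mid X,Y)&\ge h(AS'+\varepsilon Z\mid X,Y')\\
&\ge h\big(A(S'+\varepsilon Z)\mid X,Y'\big)\\
&=h(S'+\varepsilon Z\mid X,Y')+\ln\det A .
\end{aligned}
$$

Equality of laws gives $h(S+\varepsilon Z\mid Y)=h(S'+\varepsilon Z\mid Y')$. Subtracting and applying data processing,

$$
I(X;S+\varepsilon Z\mid Y)\le I(X;S'\mid Y')-\ln\det A .
$$

The left side is $I(X;Y,S+\varepsilon Z)-I(X;Y)$. Mutual information is lower semicontinuous under weak convergence, so we may let $\varepsilon\to0$. ∎

A geometric series reproduces itself under a shift of the index. A power law does so under a dilation.

**Theorem 3.2.** Let the tokens be i.i.d. Consider one layer whose heads have dimension $d$ and either all use ALiBi or all use power laws. Head $i$ has its own slope $\lambda_i$ or exponent $\alpha_i$, and bias $r^{(i)}$. For all weights and all $t\ge1$,

$$
I(x_1,\dots,x_t;\mathbf o\mid x_0)\le(d+1)\sum_i|r^{(i)}_t| .
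\tag{3}
$$

For power laws, every $u\ge1$ also satisfies

$$
I(x_u,\dots,x_{2u};\mathbf o\mid x_0,\dots,x_{u-1})\le(d+1)\ln2\sum_i\alpha_i .
\tag{4}
$$

*Proof.* Fix $x_0$, which fixes the queries. Let $g(x_s)$ stack the vectors $a_s(\mathbf v(x_s),1)\in\mathbb R^{d+1}$ of all heads. Let $A_s$ be the diagonal matrix that multiplies block $i$ by $e^{r_s^{(i)}}$. Then $\mathbf o$ is a function of

$$S=\sum_{s\ge1}A_s\,g(x_s).$$

Put $\pi(s)=s+t$ for ALiBi and $\pi(s)=(s+1)(t+1)-1$ for power laws. In both cases $\pi$ is injective, $\pi(s)>t$ for $s\ge1$, and $A_{\pi(s)}=A_tA_s$.

The terms of $S$ indexed by the image of $\pi$ therefore sum to $A_tS'$, where $S'=\sum_{s\ge1}A_sg(x_{\pi(s)})$ has the law of $S$. Let $W$ be the sum of the other terms and $X=(x_1,\dots,x_t)$. Then $S'$ is independent of $(X,W)$. Lemma 3.1 with constant $Y,Y'$ gives $I(X;S)\le-\ln\det A_t$, which proves (3).

For (4), also fix $x_1,\dots,x_{u-1}$, sum over $s\ge u$, and take $\pi(s)=2s+1$. The image of $\pi$ avoids $u,\dots,2u$, and $A_{\pi(s)}=A_1A_s$. The same argument applies. ∎

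Neither bound involves the norms of the weights or the size of the vocabulary.

### Readable receptive field

Fix a rate $R>0$. Consider single heads with $d\to\infty$ and $|\mathcal V|=\lceil e^{Rd}\rceil$, on uniform i.i.d. text. Call $t$ *readable* if suitable weights and decoders recover $x_1,\dots,x_t$ from $(x_0,\mathbf o)$ with error probability tending to zero. Let $n_{\rm read}(R)$ be the supremum of the readable $t\ge0$.

**Theorem 3.3.** For ALiBi with slope $\lambda$,

$$
n_{\rm read}(R)=\begin{cases}\infty,&R<\lambda,\\0,&R>\lambda.\end{cases}
$$

For the power law with exponent $\alpha$,

$$
\frac{2\alpha-1}{e^{2R}-1}-2\ \le\ n_{\rm read}(R)\ \le\ \frac{2\alpha\ln2}{R}.
$$

*Proof. Upper bounds.* By Fano's inequality, recovering $j$ tokens requires $(1-o(1))jRd$ nats. If $t=1$ is readable, (3) gives $R\le\lambda$ for ALiBi and $R\le\alpha\ln2$ for a power law. If $t\ge2$ is readable for a power law, (4) with $u=\lfloor t/2\rfloor$ gives $tR/2\le\alpha\ln2$.

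*Construction.* Put $\sigma_s^2=\sum_{u\ge s}b_u^2$. We show that $t$ is readable whenever

$$
e^{2R}<\sigma_s^2/\sigma_{s+1}^2\qquad(1\le s\le t).
\tag{5}
$$

Since $\sigma_{s+1}^2/\sigma_s^2=1-b_s^2/\sigma_s^2$, there is $\rho\in(0,1)$ with $e^{R}\sqrt{1-\rho^2}<1$ and $\rho\sigma_s<b_s$ for these $s$. Define

$$
\Delta=\min_{1\le s\le t}\big(b_s-\max\{b_{s+1},\rho\sigma_s\}\big)>0,
$$

and fix $J>t$ with $\sum_{u>J}b_u<\Delta/3$.

Take zero queries and keys, and draw the values independently and uniformly from the unit sphere. Write $S_s=\sum_{u\ge s}b_u\mathbf v(x_u)$, so that $S_1=B\mathbf o-\mathbf v(x_0)$ is known. At step $s$ the decoder outputs the symbol $a$ maximizing $\langle\mathbf v(a),S_s\rangle$ and subtracts $b_s\mathbf v(a)$.

Let $\bar S_s$ be the part of $S_s$ with $u\le J$. With probability tending to one, $x_1,\dots,x_J$ are distinct and their values have pairwise inner products $o(1)$. On this event, $\|\bar S_s\|\le\sigma_s+o(1)$. The correct symbol scores $b_s+o(1)$ against $\bar S_s$, and the other symbols among $x_1,\dots,x_J$ score at most $b_{s+1}+o(1)$.

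The value of each remaining symbol is independent of $\bar S_s$. A spherical cap $\{\mathbf v:\langle\mathbf v,\mathbf e\rangle\ge\rho\}$ about a unit vector $\mathbf e$ has measure at most $(1-\rho^2)^{(d-1)/2}$. So the probability that any of these symbols scores above $\rho\|\bar S_s\|$, at any step, is at most

$$t\,|\mathcal V|\,(1-\rho^2)^{(d-1)/2}\to0.$$

Restoring the tail changes each score by less than $\Delta/3$, so every step is correct with probability tending to one. Some fixed choice of values does at least as well as the average.

For ALiBi the ratio in (5) is $e^{2\lambda}$. For a power law, comparison with an integral gives $\sigma_{s+1}^2\le(s+1)^{1-2\alpha}/(2\alpha-1)$. The ratio is then at least $1+(2\alpha-1)/(s+1)$, and the stated bounds follow. ∎

As $R\to0$, Type 1 reads between $1.5/R-O(1)$ and $2.78/R$ tokens. Within each family the trend is opposite to that of the TRF. Raising $\lambda$ shrinks the TRF but raises the decoding threshold. Raising $\alpha$ also shrinks the TRF, while $n_{\rm read}$ has order $\alpha/R$ for small $R$.

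### Accurate models need not extrapolate

We now turn to perplexity and remove the restriction on width. Call an RPE *gentle* if it is convergent, strictly decreasing, and satisfies

$$r_s-r_{s+1}=o(1/\ln s).$$

This includes Type 1, Type 2, convergent logarithmic Kerple, and Kerple with a power below one.

The source $\mathcal X_{p,\theta}$ interleaves $p$ independent stationary Markov chains. Each token is drawn uniformly with probability $\theta$, and otherwise repeats the token $p$ places earlier. Predicting it only requires reading $x_{p-1}$.

**Theorem 3.4.** Fix a gentle RPE, a vocabulary, $\theta\in(0,1)$ and $\eta>0$. For all sufficiently large $p$, every one-layer model whose heads all use this RPE satisfies

$$\mathrm{ppl}_\infty\ge|\mathcal V|-\eta\qquad\text{on }\mathcal X_{p,\theta}.$$

The threshold on $p$ does not depend on the dimension, number of heads, weights or readout.

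*Proof.* Let $D=|\mathcal V|-1$. Let $\mathbf e$ send one symbol to $0$ and the others to the standard basis of $\mathbb R^D$. For every model, $\mathbf o$ is a function of $x_0$ and

$$U=\sum_{s\ge0}b_s\mathbf e(x_s).$$

Assume $p\ge4$. Split $U=U_0+Y+N$, where $U_0$ contains the distances $s\equiv0\pmod p$ and $Y$ those with $s\equiv-1\pmod p$. The three objects $(x_0,U_0)$, $(x_{\rm next},Y)$ and $N$ are independent. Moreover,

$$\|Y\|\le\sum_{s\ge p-1}b_s\to0\qquad(p\to\infty).$$

We show that the law $\nu$ of $N$ barely changes under small translations, uniformly in $p$.

*Step 1: every scale contains many free tokens.* The distances with $2^{-j-1}<b_s\le2^{-j}$ form an interval. Let $K_j$ be its length. Since $|r_s|=o(s)$, these distances exceed $j$ when $j$ is large. In and next to this interval, $r$ thus moves in steps of size $o(1/\ln j)$. Consequently $K_j/\ln j\to\infty$.

At least $K_j/2-2$ of these distances contribute to $N$. Keep those for which $\lfloor s/p\rfloor$ has the more common parity. This leaves $K\ge K_j/4-1$ tokens, no two adjacent in the same chain. Given all other tokens they are independent, and each takes every symbol with probability at least $(\theta/|\mathcal V|)^2$.

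*Step 2: these tokens smooth their own scale.* Fix a smooth even function $\chi$ equal to $1$ for $\|\xi\|_\infty\le1/2$ and to $0$ for $\|\xi\|_\infty\ge1$. Let $\varphi_j$ have Fourier transform $\chi(2^{-j}\xi)$, and put $\psi_j=\varphi_j-\varphi_{j-1}$. The transform of $\psi_j$ is supported on $2^{j-2}\le\|\xi\|_\infty\le2^j$.

For such $\xi$ and each retained $s$, some coordinate satisfies $1/8\le b_s|\xi_a|\le1$. Both symbol $a$ and the symbol sent to $0$ have probability bounded below. The conditional characteristic function of $b_s\mathbf e(x_s)$ therefore has modulus at most some $\zeta<1$, depending only on $\theta$ and $|\mathcal V|$.

In the variable $2^{-j}\xi$, all partial derivatives of this function have modulus at most $1$. For $K>D+1$, the product of the $K$ functions consequently has all derivatives of order at most $D+1$ bounded by $K^{D+1}\zeta^{K-D-1}$ on this support.

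If $\hat f$ is smooth and supported in $[-1,1]^D$, integration by parts gives

$$
|f(y)|\le C(1+\|y\|)^{-D-1}\max_{|\gamma|\le D+1}\|\partial^\gamma\hat f\|_\infty .
$$

Apply this, after rescaling, to the conditional law of the retained sum convolved with $\psi_j$. The other tokens only translate that sum. Integrating in $y$ and averaging over them yields

$$\|\nu*\psi_j\|_1\le Ce^{-cK_j},$$

with $c,C>0$ independent of $j$ and $p$.

*Step 3: summing the scales.* By Step 1, $\tau_J=\sum_{j>J}Ce^{-cK_j}$ tends to zero. Since $\nu*\varphi_j\to\nu$ as distributions, $\|\nu-\nu*\varphi_J\|\le\tau_J$ in variation norm. Hence

$$
\|\nu-\nu(\cdot-y)\|\le2\tau_J+C2^J\|y\|.
$$

Choose $J$ large and then $p$ large. The law of $(x_{\rm next},x_0,U)$ becomes arbitrarily close in total variation to that of $(x_{\rm next},x_0,U_0+N)$. In the latter triple, $x_{\rm next}$ is uniform and independent of the rest.

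The conditional law of $x_{\rm next}$ given $(x_0,U)$ is therefore close to uniform on average. Thus $H(x_{\rm next}\mid x_0,U)\to\ln|\mathcal V|$, and (2) finishes the proof. ∎

This obstruction can be absent at the training length.

**Theorem 3.5.** Use Type 1, or any gentle RPE for which the finite subsums of $(b_s)$ are distinct. Fix a vocabulary and $\eta>0$. For every sufficiently large $m$ there is a source $\mathcal X_{p,\theta}$ on which:

1. some one-layer model with $\|\mathbf q\|,\|\mathbf k\|,\|\mathbf v\|\le1$ has $\mathrm{ppl}_m\le1+\eta$;
2. every one-layer model with this RPE has $\mathrm{ppl}_\infty\ge|\mathcal V|-\eta$.

When the subsums are distinct, one source works for all large $m$.

*Proof.* Suppose that $p<m$ satisfies

$$
\sum_{s<m}c_sb_s\ne0\quad\text{for all }c\in\{-1,0,1\}^m\text{ with }c_{p-1}\ne0 .
\tag{6}
$$

Take one head with zero queries and keys and one-hot values. The coordinate of the start symbol is $b_n/(b_0+\dots+b_n)$, which determines $n$. The other coordinates then give each symbol's unnormalized weight. By (6), these determine $x_{p-1}$ whenever $p\le n<m$.

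There are finitely many contexts with $n<m$, so a ReLU readout can interpolate the true conditional logits. It achieves

$$\ln\mathrm{ppl}_m\le H_\theta+(p/m)\ln|\mathcal V|,$$

where $H_\theta$ is the entropy of one transition and tends to zero with $\theta$. Fix $\theta$ small. By Theorem 3.4, it remains to satisfy (6) with $p$ large and $p/m$ small. With distinct subsums, any fixed large $p$ works.

For Type 1, fix a large integer $J$. By Bertrand's postulate, choose a prime $p\in(m/J,2m/J]$. A violation of (6), multiplied by $p^2$, reads

$$
\sum_{j\le m/p}\frac{c_{jp-1}}{j^2}=-p^2\sum_{n\le m,\ p\nmid n}\frac{c_{n-1}}{n^2}.
$$

The left side is nonzero, because $|c_{p-1}|=1>\sum_{j\ge2}j^{-2}$. Its reduced numerator has absolute value at most $2(J!)^2$. The right side forces that numerator to be divisible by $p$. This is impossible for large $m$. ∎

On these sources, every accurate one-layer model violates Definition 2.1 for small tolerances. Yet the model just constructed keeps perplexity at most $1+\eta$ at all lengths $n\ge m$ under sliding window inference, which re-encodes the last $m-1$ tokens. The norm estimate of Qin et al. remains valid, but it does not imply their perplexity guarantee.

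The fit in part 1 uses very high precision, whereas part 2 holds at every precision. We do not know whether Type 2 has distinct subsums. Any gentle bias does once it is multiplied by a factor $\gamma\ge1$ outside a countable set, since each nontrivial finite sum $\sum c_sb_s^\gamma$ is a nonzero analytic function of $\gamma$.

### A new RPE

Call a convergent RPE *lossless* if all subsums of $(b_s)_{s\ge1}$, finite or infinite, are distinct. If this fails, two different infinite contexts with the same current token give the same $\mathbf o$ for every choice of weights.

If it holds and $b$ is nonincreasing, the one-hot head above makes $(x_0,\mathbf o_n)$ a continuous injection on the compact space of finite and infinite contexts. Its inverse is continuous. By Tietze's extension theorem, any function of a fixed window is then computed exactly, at all lengths, by one continuous readout. In particular, every $\mathcal X_{p,\theta}$ can be predicted optimally.

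**Theorem 3.6.**

1. Let $f:(0,1)\to(0,\infty)$ be nonincreasing, with $\epsilon f(\epsilon)\to0$ as $\epsilon\to0$. Some strictly decreasing lossless RPE has $n_{\rm the}(\epsilon)\ge f(\epsilon)$ for all $\epsilon\le1/64$.
2. For $c>0$, no nonincreasing lossless RPE has $n_{\rm the}(\epsilon)\ge c/\epsilon$ for all small $\epsilon$.

*Proof. Part 1.* Split the distances into consecutive blocks of sizes $n_1=1,n_2,\dots$, chosen below. For $s$ in block $j$, define

$$
b_s=\beta_j+\gamma_s,\qquad\text{where}\quad
\beta_1=1,\quad \beta_{j+1}=\frac{\beta_j}{16\,n_{j+1}},\quad \gamma_s=\frac{\beta_{s+1}}4 .
$$

This sequence is strictly decreasing. Dividing it by $b_0$ changes neither the attention nor the TRF.

A sum $\sum c_sb_s$ with $c_s\in\{-1,0,1\}$ is an integer combination of the list

$$\beta_1,\ \gamma_0,\ \beta_2,\ \gamma_1,\ \dots$$

The coefficient of $\beta_j$ has modulus at most $n_j$, and that of $\gamma_s$ is $c_s$. Each entry contributes at most a quarter of the preceding entry. All entries after a given one therefore contribute at most a third of it.

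If $c\ne0$, some coefficient is nonzero, and the first such entry cannot be cancelled. So the RPE is lossless. The same estimate gives $B\le4/3$.

Put $\epsilon_j=\beta_j/64$. The last $\lceil n_{j+1}/2\rceil$ terms of block $j+1$ have total weight at least $\beta_j/32>B\epsilon_j$. Thus $n_{\rm the}(\epsilon)\ge n_{j+1}/2$ for $\epsilon\le\epsilon_j$.

We have $\epsilon_{j+1}=\epsilon_j/(16n_{j+1})$, and $f(\epsilon_j/(16n))=o(n)$ as $n\to\infty$. We can therefore choose $n_{j+1}$ with $f(\epsilon_{j+1})\le n_{j+1}/2$. This gives the claim on each interval $[\epsilon_{j+1},\epsilon_j]$.

*Part 2.* Taking $\epsilon=c/(s+2)$ gives $\sum_{u>s}b_u\ge Bc/(s+2)$ for large $s$. A nonincreasing summable sequence satisfies $b_s=o(1/s)$. So there is $s_0\ge1$ with

$$b_s\le\sum_{u>s}b_u\qquad(s\ge s_0).$$

Start with remainder $b_{s_0}$. For $s=s_0+1,s_0+2,\dots$, subtract $b_s$ whenever the result is nonnegative. By induction, the remainder after step $s$ is at most $\sum_{u>s}b_u$, which tends to zero. Hence $b_{s_0}$ is a subsum of later terms. ∎

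## 4 Numerical Illustration

We ran no experiments, but Theorem 3.2 has no unknown constants and can be evaluated directly. Consider the first layer of the Wikitext-103 model of Qin et al., with eight heads of dimension $64$ and $50{,}265$ symbols. A uniform token has $10.83$ nats.

| Heads | Budget at infinite context |
|---|---|
| One ALiBi head, slope $2^{-1}$ | $32.5$ nats per token |
| One ALiBi head, slope $2^{-3}$ | $8.13$ nats per token |
| One ALiBi head, slope $2^{-8}$ | $0.254$ nats per token |
| All eight Type 1 heads | $721$ nats per block $x_u,\dots,x_{2u}$ |

**ALiBi.** On uniform text, six of the eight standard heads cannot individually determine the previous token. The head with the largest TRF has the smallest budget. The eight heads together have $64.7$ nats per token, so the bound does not obstruct the full layer.

**Type 1.** The block $x_{66},\dots,x_{132}$ has $725$ nats. No choice of weights or precision lets this layer determine the preceding $132$ tokens.

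## 5 Conclusion

Convergence makes the tail of an attention sum small, but a small tail can still hide the nearby tokens. For one softmax layer with ALiBi or a power law on i.i.d. text, the bias gives an explicit budget for what remains. For Type 1, there are Markov sources on which no accurate one-layer model extrapolates. Nonincreasing biases can avoid all loss with a TRF above any prescribed $o(1/\epsilon)$ rate, and cannot at rate $1/\epsilon$.

We make no claim about stacks of softmax layers. That case and the exact constant for power laws in Theorem 3.3 remain open. The Appendix treats depth for linear attention.

## Appendix: Linear attention of any depth

Here the tokens $w_i$ are indexed by time. A linear attention layer with ALiBi decay stores exponentially weighted running sums. A stack of such layers has states

$$
z_i^\ell=A_\ell z_{i-1}^\ell+f_\ell(w_i,z_{i-1}^1,\dots,z_{i-1}^{\ell-1}),\qquad1\le\ell\le L.
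$$

Each $A_\ell$ is diagonal with entries in $(0,1)$. The $f_\ell$ are arbitrary continuous maps, which absorb the feature maps and feed-forward networks. The logits at time $i$ are a continuous function of $(w_i,z_{i-1})$, where $z_i$ collects all layers. Put $\Lambda=-\sum_\ell\ln\det A_\ell$.

By induction on $\ell$, a two-sided stationary input gives a unique bounded stationary state, and finite runs converge to it uniformly. We use this state below.

**Theorem A.1.** For every stationary source, with $X=(w_1,\dots,w_t)$,

$$I(X;z_t)\le I(X;z_0)+t\Lambda .$$

In particular, $I(X;z_t)\le t\Lambda$ on i.i.d. text.

*Proof.* Fix $\ell$ and put $Y_i=(z_i^1,\dots,z_i^{\ell-1})$. Given $w_i$, the update $Y_{i-1}\mapsto Y_i$ can be inverted one layer at a time. So $(X,Y_0)$ and $(X,Y_t)$ determine each other.

Also $z_t^\ell=A_\ell^tz_0^\ell+W$, where $W$ is a function of $(X,Y_0)$. Stationarity and Lemma 3.1 give

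$$I(X;z_t^\ell\mid Y_t)\le I(X;z_0^\ell\mid Y_0)-t\ln\det A_\ell .$$

Sum over $\ell$ using the chain rule. ∎

For $t=1$, the difference bounded here is the nonpredictive information of Still et al. (2012).

**Corollary A.2.** The source $\mathcal X_{2,1/2}$ has optimal limiting perplexity at most $2\sqrt{|\mathcal V|}$. On it, every stack as above has $\mathrm{ppl}_\infty\ge|\mathcal V|e^{-6\Lambda}$.

*Proof.* One transition has entropy at most $\ln2+\frac12\ln|\mathcal V|$, which gives the first claim.

Put $M=I(w_1,w_2;z_2)$ and $P=I(w_1,w_2;z_0)$. With probability $1/4$, independently of the past, both tokens are redrawn. Otherwise they depend on the past only through $(w_{-1},w_0)$. Conditioning on which case occurs, data processing and stationarity give $P\le\frac34M$.

Theorem A.1 gives $M\le P+2\Lambda$, so $P\le6\Lambda$. Since $w_1$ and $w_2$ are independent and uniform, the limiting loss is at least

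$$H(w_2\mid w_1,z_0)\ge\ln|\mathcal V|-P\ge\ln|\mathcal V|-6\Lambda. \qquad ∎$$
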